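\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\Prob}[1]{\mathrm{Pr}\left\{#1\right\}}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}\newcommand{\bs}{\mathbf s}
\newcommand{\bh}{\mathbf h}\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bB}{\mathbf B}
\newcommand{\cS}{\mathcal S}\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}\newcommand{\cR}{\mathcal R}
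\newcommand{\ID}{\mathrm{ID}}\newcommand{\CAP}{\mathrm{CAP}}
\newcommand{\MAYBE}{\mathtt{maybe}}\newcommand{\NO}{\mathtt{no}}
\newcommand{\id}[1]{\,\mathrm d#1}
\newcommand{\tail}{\bar\Phi}

\begin{document}
\title{Compression for Quadratic Similarity Queries:\\ The Optimal Signature Length to Within $o(1)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard Gaussian vector of length $n$ is compressed into one of $M$ signatures. From the signature one must decide, without false negatives, whether an independent standard Gaussian query lies within mean square distance $D$, where $0<D<2$ is fixed. The identification rate and the error exponent of this problem are known, as are finite blocklength bounds that do not match.

We give achievability and converse results that match as $n\to\infty$. For a fixed probability of $\MAYBE$ in $(0,1)$, they determine the optimal total signature length to within $o(1)$ bits. For a fixed rate above the identification rate, they determine the optimal probability of $\MAYBE$ to within a factor $1+o(1)$. All constants are explicit. The scheme is nonconstructive and uses random caps whose angles vary with the gain and with the index. The converse applies to cells of any shape. It rests on an overlap inequality for the high-dimensional sphere: sets whose neighborhoods are no larger than those of caps of nearly equal acute angles and total measure $\Lambda$ cover at most a fraction $1-e^{-\Lambda}+o(1)$.
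\end{abstract}

\section{Introduction}

A database that is searched for similar entries can be screened using short signatures, provided that the screening never discards a true match. The basic question is how long the signatures must be if only a small fraction of the entries is to survive.

Identification from compressed data goes back to Ahlswede, Yang and Zhang \cite{AYZ}. For Gaussian data, quadratic similarity and no false negatives, Ingber, Courtade and Weissman \cite{ICW} found the identification rate and the error exponent. Discrete sources are treated in \cite{IW}, and implementable schemes in \cite{OIW,WF}. The closest work to ours is that of Steiner, Dempfle, Ingber and Weissman \cite{SDIW}. They prove a finite blocklength achievability bound for shape-gain quantizers, evaluate it with Dumer's sphere coverings \cite{Dumer}, and give a converse based on isoperimetry. A gap remains between these bounds. For $D=0.1$, $n=100$ and a probability of $\MAYBE$ of $10^{-5}$, they place the rate between $0.3$ and $0.6$ bits per symbol.

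In this paper we close the gap asymptotically, including the constant term. For standard Gaussian data and queries, fixed $0<D<2$ and fixed $0<\epsilon<1$, the least number of signatures with $\Prob{\MAYBE}\le\epsilon$ satisfies
\[
\ln M^*=n\ln\frac{2}{2-D}-\frac{2\sqrt{nD}}{2-D}\,\Phi^{-1}(\epsilon)+\ln n+B(D,\epsilon)+o(1),
\]
where $B$ is given in closed form. At a fixed rate above the identification rate, the least probability of $\MAYBE$ is $(A+o(1))\,n^{s-1/2}e^{-nE}$, with explicit $A$ and $s\in(0,1)$.

The main difficulty is the converse. Isoperimetry compares each quantization cell with a cap, but it ignores the fact that caps do not tile the sphere. That fact costs a constant number of bits, and one has to show that no other cell shape avoids the cost. For caps themselves, related partial covering questions were studied by Hoehner and Kur \cite{HK}. For Gaussian half-spaces there are product inequalities of \v Sid\'ak \cite{Sidak} and, in one-sided form, of Mulgund \cite{Mulgund}. Our main step is an inequality of this kind for sets with no convexity or symmetry, constrained only by the measures of their neighborhoods.

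The remainder of this section fixes the notation. Section~\ref{sec:ach} treats achievability and Section~\ref{sec:conv} the converse. Section~\ref{sec:exact} combines them and compares the result with \cite{SDIW}, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Problem Setting}

Throughout, $D\in(0,2)$ is fixed, $\bX$ and $\bY$ are independent $N(\mathbf 0,I_n)$ vectors, and rates are in nats. Vectors $\bx,\by$ are \emph{similar} if $\norm{\bx-\by}^2\le nD$. The set of vectors similar to some point of $A$ is $\Gamma^D(A)$.

\begin{defn}
A scheme with $M$ signatures consists of Borel maps $Q:\Reals^n\to\{1,\dots,M\}$ and $g:\{1,\dots,M\}\times\Reals^n\to\{\NO,\MAYBE\}$. It is \emph{admissible} if $g(Q(\bx),\by)=\MAYBE$ for all similar $\bx,\by$. We write $\Prob{\MAYBE}$ for $\Prob{g(Q(\bX),\bY)=\MAYBE}$.
\end{defn}

\begin{defn}
$P^*(n,M)$ is the infimum of $\Prob{\MAYBE}$ over admissible schemes with $M$ signatures. $M^*(n,\epsilon)$ is the least $M$ for which some admissible scheme has $\Prob{\MAYBE}\le\epsilon$.
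\end{defn}

The identification rate is $R_\ID=\ln\frac2{2-D}$ \cite{ICW}. We write $\phi$, $\Phi$ and $\tail=1-\Phi$ for the standard normal density, distribution function and tail. The standard Gaussian measure is $\gamma$, and $\gamma_{\mathrm E}$ is Euler's constant. The letters $c,C$ denote positive constants that do not depend on $n$.

\subsection{Geometric Background}

Let $\nu$ be the uniform probability measure on the unit sphere $\cS^n\subset\Reals^n$. For $A\subseteq\cS^n$, let $A^a$ be the closed neighborhood of $A$ of angular radius $a$. The cap of half angle $t$ around $\bu$ on the sphere of radius $r$ is $\CAP_r(\bu,t)$. It occupies a fraction $\Omega(t)$ of that sphere, and we set $\Omega=0$ below $0$ and $\Omega=1$ above $\pi$. The density $\omega=\Omega'$ is proportional to $\sin^{n-2}t$ on $[0,\pi]$, so $\omega$ and $\Omega$ are log-concave. Uniformly on compact subsets of $(0,\pi/2)$,
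\begin{equation}\label{eq:cap}
\Omega(t)=\frac{\sin^{n-1}t}{\sqrt{2\pi n}\,\cos t}\,(1+O(1/n)),\qquad
\frac{\omega(t)}{\Omega(t)}=n\cot t\,(1+O(1/n)).
\end{equation}

We use the following classical results.
\begin{itemize}
\item \emph{Isoperimetry} \cite{Ledoux}. Let $A$ be closed and nonempty, and let $a\ge0$. If $A\subseteq\cS^n$ and $\nu(A)=\Omega(t)$ with $t\in[0,\pi]$, then $\nu(A^a)\ge\Omega(t+a)$. If $A\subseteq\Reals^n$ and $\gamma(A)\ge\Phi(t)$, then $\gamma\{\bx:\mathrm{dist}(\bx,A)\le a\}\ge\Phi(t+a)$.
\item \emph{Poincar\'e inequality} \cite{Ledoux}. For Lipschitz $F$, $\mathrm{Var}_\gamma F\le\int\norm{\nabla F}^2\id\gamma$.
\item \emph{Pr\'ekopa's theorem} \cite{Prekopa}. Marginals of log-concave functions are log-concave.
\item \emph{Rearrangement} \cite{BT}. Let $G_1,G_2\ge0$ be bounded and measurable on $\cS^n$, and let $k$ be bounded and nondecreasing. Then $\iint G_1(\bs)G_2(\bs')k(\bs^T\bs')\id\nu\id\nu$ does not decrease when $G_1,G_2$ are replaced by their symmetric decreasing rearrangements about a common pole.
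\end{itemize}

The \emph{gain} of $\bx$ is $\norm\bx/\sqrt n$. The gains $G_X,G_Y$ of $\bX,\bY$ have a common density $f$. Two vectors with gains $r,r'$ are similar exactly when their angle is at most
\[
\alpha(r,r')=\arccos\frac{r^2+r'^2-D}{2rr'},
\]
where $\alpha=\pi$ if $r+r'<\sqrt D$, and $\alpha=-\infty$ if $|r-r'|>\sqrt D$. Let $\Psi$ be the angle between $\bY$ and a fixed unit vector. It has density $\omega$ and is independent of the gains. Our benchmark is
\begin{equation}\label{eq:P0}
P_0(t)=\E\,\Omega\big(t+\alpha(G_X,G_Y)\big)=\Prob{\Psi\le t+\alpha(G_X,G_Y)}.
\end{equation}
This is the genie-aided bound of \cite[Theorem~4]{SDIW}, in which the decoder knows the gain exactly and knows the shape up to an angle $t$.

\subsection{The Dominant Configuration}\label{sec:param}

Let $\theta_\ID=\arcsin(1-D/2)$ and fix $\theta\in(0,\theta_\ID]$. Appendix~\ref{app:local} shows that the equation
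\begin{equation}\label{eq:root}
\Xi(\alpha)\triangleq\frac{\sin^2(\alpha/2)\,\sin(\theta+\alpha/2)}{\cos(\alpha/2)\,\sin(\theta+\alpha)}=\frac D4
\end{equation}
has a unique root $\alpha_*\in(0,\pi/2-\theta]$. Define
\begin{gather*}
\psi_*=\theta+\alpha_*,\qquad p=\frac{D}{4\sin^2(\alpha_*/2)},\qquad \rho=\sqrt p,\qquad E=p-1-\ln p-\ln\sin\psi_*,\\
s=\tan\theta\cot\psi_*\in[0,1),\qquad \beta=\frac{\cot\theta\,\tan(\alpha_*/2)}{\rho},\qquad \sigma^2=\frac1{\lambda_1}+\frac1{4\lambda_2},\\
\lambda_1=4-\frac{2(1-p)}{p\cos^2(\alpha_*/2)}+\frac{4\tan^2(\alpha_*/2)}{p\sin^2\psi_*},\qquad \lambda_2=1+\frac{2(1-p)}D .
\end{gather*}
The probability $P_0(\theta)$ is dominated by gains near $\rho$ and has exponent $E$. For $\sin\theta=e^{-R}$, $E$ is the identification exponent of \cite{ICW} at rate $R$. We have $s=0$ exactly when $\theta=\theta_\ID$. Finally, put
\begin{equation}\label{eq:mstar}
m_*=\sqrt{2\pi\sigma^2}\;(1+s)^{\frac{1+s}{2s}}\,\Gamma(1+s)^{1/s},
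\end{equation}
which at $s=0$ means the limit $\sqrt{2\pi e\sigma^2}\,e^{-\gamma_{\mathrm E}}$.

\section{Achievability}\label{sec:ach}

\subsection{Proposed Scheme}

The cells in \cite{SDIW} lie in thick caps, which have the same angle at every gain and for every codeword. We let the angle depend on both. A \emph{profile} is a function $\vartheta$ of the gain that is continuous and $[0,\pi]$-valued on an interval, and equal to $-\infty$ elsewhere. Together with an axis $\bu$, it defines the slanted cap
\[
\cB(\vartheta,\bu)=\{\bx\ne\mathbf 0:\ \angle(\bx,\bu)\le\vartheta(\norm\bx/\sqrt n)\}.
\]

\begin{theorem}[Finite Blocklength Achievability]\label{thm:finite}
Let $n\ge2$, and let $\vartheta_1,\dots,\vartheta_M$ be profiles with $\vartheta_M\equiv\pi$. Put $w_M=1$ and $w_i=\E\,\Omega\big(\sup_r[\vartheta_i(r)+\alpha(r,G_Y)]\big)$ for $i<M$. Some admissible scheme with $M$ signatures satisfies
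\begin{equation}\label{eq:finite}
\Prob{\MAYBE}\le\sum_{i=1}^M w_i\,\E\Big[\Omega(\vartheta_i(G_X))\prod_{j<i}\big(1-\Omega(\vartheta_j(G_X))\big)\Big].
\end{equation}
\end{theorem}

\begin{IEEEproof}
Draw independent uniform axes $\bu_i$. Map $\bx$ to the first $i$ with $\bx\in\cB(\vartheta_i,\bu_i)$, and map $\mathbf 0$ to $M$. For $i<M$, answer $\MAYBE$ exactly on $\Gamma^D(\cB(\vartheta_i,\bu_i))$. For $i=M$, always answer $\MAYBE$. Every choice of axes gives an admissible scheme, in which signature $i$ leads to $\MAYBE$ with probability $w_i$. The right side of \eqref{eq:finite} is the average of $\Prob{\MAYBE}$ over the axes.
\end{IEEEproof}

\subsection{Analysis of the Proposed Scheme}

Let $\theta_n\to\theta\in(0,\theta_\ID]$ and $N=n\cot\theta_n$. The large deviations of $(G_X,G_Y,\Psi)$ are governed by
\[
\cI(r,r',\psi)=\tfrac12(r^2+r'^2)-1-\ln(rr'\sin\psi).
\]
For $\xi\ge0$, let $\cF_\xi$ be the set of $(r,r',\psi)$ such that a vector with gain $r'$ and angle $\psi$ to $\bu$ is within distance $\sqrt n(\sqrt D+\xi)$ of $\CAP_{r\sqrt n}(\bu,\theta+\xi)$. This set does not depend on $n$. The next proposition is used for both achievability and the converse.

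\begin{prop}\label{prop:local}
Let $J=[\rho-\delta,\rho+\delta]$ with $\delta>0$ sufficiently small. The following hold for large $n$.
\begin{enumerate}
\item On $J^2$, $\alpha$ is smooth, $\alpha\ge c$ and $\partial_r\alpha\le-c$. Also $-\cot\theta\,\partial_r\alpha(\rho,\rho)=\beta$. The function $\cI(r,r',\theta_n+\alpha(r,r'))$ has a unique minimizer $(\rho_n,\rho_n)$ on $J^2$. Writing $E_n$ for its minimum, we have $\rho_n\to\rho$ and $E_n\to E$.
\item Write $r=\rho_n+z/\sqrt n$ and $r'=\rho_n+z'/\sqrt n$, and define
\begin{align*}
\kappa_n&=\sqrt{\frac2{\pi n}}\;\frac{\tan\theta\; e^{-nE_n}}{p\sin^2\psi_*\sqrt{\lambda_1\lambda_2}},\\
K_n(z,z',v)&=\frac{f(r)f(r')\,\omega(\theta_n+v/N+\alpha(r,r'))}{nN\kappa_n}\,\one{(r,r')\in J^2}.
\end{align*}
Then $K_n\to q(z,z')e^{sv}$ locally uniformly, where $q(z,z')$ is a centered Gaussian density whose marginal $q(z)$ has variance $\sigma^2$. Moreover,
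\begin{equation}\label{eq:dom}
K_n(z,z',v)\le C\exp\big(-c(z^2+z'^2)+sv+|v|/4\big)\quad\text{for all }z,z',v.
\end{equation}
By shrinking $\delta$, the coefficient $1/4$ can be replaced by any fixed positive number.
\item For some $\xi>0$, $\Prob{(G_X,G_Y,\Psi)\in\cF_\xi,\ (G_X,G_Y)\notin J^2}=o(\kappa_n)$.
\end{enumerate}
\end{prop}
\textit{Proof:} See Appendix~\ref{app:local}.\hfill$\blacksquare$

Put $k_n(z,v)=\int K_n\id{z'}$. Since $\Omega$ is the integral of $\omega$, part 3 gives
\begin{equation}\label{eq:P0loc}
P_0(\theta_n)/\kappa_n=\iint k_n(z,v)\one{v<0}\id v\id z+o(1).
\end{equation}

Our design spreads the codewords over $z$ with a density proportional to a function $\mu(z)$. A source vector then lies in no cap of angle below $\theta_n+v/N$ with probability about $\exp(-\mu(z)e^v)$. This leads to the functional
\begin{equation}\label{eq:V}
\cV(\mu)=\iint q(z)e^{sv}\big[e^{-\mu(z)e^v}-\one{v<0}\big]\id v\id z
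=\int q(z)\,\frac{\Gamma(1+s)\mu(z)^{-s}-1}{s}\id z .
\end{equation}
At $s=0$ the last fraction means $-\gamma_{\mathrm E}-\ln\mu(z)$. Let $\mu_*$ be $m_*$ times the $N(0,(1+s)\sigma^2)$ density. Direct substitution shows that
\begin{equation}\label{eq:opt}
\cV(\mu_*)=0,\qquad \lambda_0\triangleq\Gamma(1+s)\,q(z)\,\mu_*(z)^{-1-s}\ \text{ does not depend on }z.
\end{equation}
The Gamma factor and the power law $\mu_*\propto q^{1/(1+s)}$ parallel Zador's analysis of random quantizers \cite{Zador}.

\begin{theorem}[Asymptotic Achievability]\label{thm:ach}
Let $\theta_n\to\theta\in(0,\theta_\ID]$ and $m>m_*$. For all large $n$, there are $M\le m\beta\sqrt n/\Omega(\theta_n)$ profiles for which the right side of \eqref{eq:finite} is less than $P_0(\theta_n)$.
\end{theorem}
\textit{Proof:} See Appendix~\ref{app:ach}.\hfill$\blacksquare$

\section{Converse}\label{sec:conv}

\subsection{An Overlap Inequality}

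The factor $e^{-\mu e^v}$ in \eqref{eq:V} comes from the independence of the axes. To show that it cannot be improved, we need a lower bound on the part of the sphere that a family of cells leaves uncovered. We begin with half-spaces.

\begin{lemma}\label{lem:half}
For every $\eta>0$ there is $q_0>0$ such that, in any dimension, any finite family of half-spaces with $\gamma(H_i)\le q_0$ satisfies
\[
\gamma\Big(\bigcup_iH_i\Big)\le1-\exp\Big(-(1+\eta)\sum_i\gamma(H_i)\Big).
\]
\end{lemma}

This is an asymptotic one-sided relative of \v Sid\'ak's inequality \cite{Sidak}. Mulgund \cite{Mulgund} proves an exact comparison for equal thresholds, and the truncated tilted Gaussians in our proof also appear there. We need unequal thresholds, so we give a direct argument.

The next lemma places the zero set of a nearly linear function almost inside a half-space. Its error is small relative to $\tail(a)$, which allows it to be summed over exponentially many cells.

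\begin{lemma}\label{lem:lip}
Let $F:\Reals^n\to[0,\infty)$ be $1$-Lipschitz, and put $a=\int F\id\gamma$ and $\bh=\int\nabla F\id\gamma$.
\begin{enumerate}
\item $\gamma\{F=0\}\le C_0\tail(a)$, where $C_0=1/\tail(2)$.
\item For every $\eta>0$ there are $a_0,\xi>0$, independent of $n$ and $F$, with the following property. If $a\ge a_0$ and $(1-\norm\bh^2)a^2\le\xi$, then some half-space $H$ satisfies
\[
\gamma(H)\le(1+\eta)\tail(a),\qquad\gamma(\{F=0\}\setminus H)\le\eta\tail(a).
\]
\end{enumerate}
\end{lemma}
\textit{Proof of Lemmas~\ref{lem:half} and~\ref{lem:lip}:} See Appendix~\ref{app:gauss}.\hfill$\blacksquare$

\begin{theorem}[Overlap Inequality]\label{thm:overlap}
Fix $\theta\in(0,\pi/2)$ and $\alpha_0>0$. For each $n$, consider finitely many nonempty closed sets $A_i\subseteq\cS^n$ and angles $t_i$ such that
\begin{equation}\label{eq:nbhd}
\nu(A_i^a)\le\Omega(t_i+a)\qquad\text{for all }0\le a\le\alpha_0 .
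\end{equation}
If $\max_i|t_i-\theta|\to0$ as $n\to\infty$, then
\[
\nu\Big(\bigcup_iA_i\Big)\le1-\exp\Big(-\sum_i\Omega(t_i)\Big)+o(1).
\]
\end{theorem}
\textit{Proof:} See Appendix~\ref{app:overlap}.\hfill$\blacksquare$

The proof follows the distance to each $A_i$ along a Brownian path. Condition \eqref{eq:nbhd} limits the total nonlinearity of these distances over all scales. At some scale most of them are therefore nearly linear, and the two lemmas apply. Composing a Brownian martingale with Gaussian isoperimetric functions is an established technique \cite{BM,Eldan}.

\subsection{Derivation of the Lower Bound}

If a signature rarely leads to $\MAYBE$, then the sections of its cell by spheres have small neighborhoods. Theorem~\ref{thm:overlap} then limits the fraction of each sphere that such signatures can serve. Integrating over the gain gives the counterpart of Theorem~\ref{thm:ach}.

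\begin{theorem}[Converse]\label{thm:conv}
Let $\theta_n\to\theta\in(0,\theta_\ID]$ and $0<m<m_*$. For all large $n$, every admissible scheme with $M\le m\beta\sqrt n/\Omega(\theta_n)$ signatures has $\Prob{\MAYBE}>P_0(\theta_n)$.
\end{theorem}
\textit{Proof:} See Appendix~\ref{app:conv}.\hfill$\blacksquare$

\noindent\textit{Remark:} The union bound gives only $(1-\mu e^v)_+$ in place of $e^{-\mu e^v}$. In \eqref{eq:V} this replaces $\Gamma(1+s)$ by $1/(1+s)$. It would leave a gap of $s^{-1}\ln\Gamma(2+s)$ nats, which is $1-\gamma_{\mathrm E}$ at $s=0$.

\section{Exact Asymptotics}\label{sec:exact}

\subsection{Main Result}

Theorems~\ref{thm:ach} and~\ref{thm:conv} together prove the following.

\begin{theorem}[Optimal Number of Signatures]\label{thm:main}
Let $0<D<2$ and $\theta_n\to\theta\in(0,\theta_\ID]$. With the parameters of Section~\ref{sec:param} evaluated at $\theta$,
\[
M^*\big(n,P_0(\theta_n)\big)=(1+o(1))\,\frac{m_*\beta\sqrt n}{\Omega(\theta_n)} .
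\]
\end{theorem}

\begin{cor}[Fixed Rate]\label{cor:rate}
Fix $0<D<2$ and $R>R_\ID$, and let $\theta=\arcsin e^{-R}$. Then
\[
P^*\big(n,\lceil e^{nR}\rceil\big)=(A+o(1))\,n^{s-1/2}e^{-nE},
\]
where
\[
A=\sqrt{\frac2\pi}\;\frac{\Gamma(1+s)\,(1+s)^{(1+s)/2}\,(2\pi\sigma\beta\sin\theta\cos\theta)^s}{p\,\sin\psi_*\cos\psi_*\sqrt{\lambda_1\lambda_2}} .
\]
\end{cor}

\begin{cor}[Fixed Reliability]\label{cor:eps}
Fix $0<D<2$ and $0<\epsilon<1$. Put $\zeta=1-D/2$ and $z_\epsilon=\Phi^{-1}(\epsilon)$. Then
\[
\ln M^*(n,\epsilon)=nR_\ID-\frac{\sqrt{nD}}{\zeta}\,z_\epsilon+\ln n+B(D,\epsilon)+o(1),
\]
where
\begin{align*}
B(D,\epsilon)={}&\ln\Big(\pi(1-\zeta)\sqrt{\tfrac12(1-\zeta^2)(3+\zeta)}\Big)+\frac12-\gamma_{\mathrm E}+\frac{1-\zeta}\zeta-\frac1{1+\zeta}\\
&+\frac{z_\epsilon^2}{\zeta^2(1+\zeta)}+\frac{(1-\zeta)^2(4+\zeta)}{12\,\zeta(1+\zeta)}\,(z_\epsilon^2-1).
\end{align*}
\end{cor}
\textit{Proof of the corollaries:} See Appendix~\ref{app:cor}.\hfill$\blacksquare$

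\subsection{Comparison with the Shape-Gain Bound}

For a spherical code with covering angle $t$, the achievability bound \cite[Theorem~3]{SDIW} is at least $P_0(t)$, because each thick cap contains the thin cap at the true gain. To certify the level $P_0(\theta_n)$, that bound therefore needs $t\le\theta_n$. With the covering density used in \cite{SDIW}, this takes at least order $n\ln n/\Omega(\theta_n)$ shape codewords. Theorem~\ref{thm:main} saves a factor of order $\sqrt n\ln n$, even if the gain quantizer of \cite{SDIW} is not charged for. It also shows that no further constant factor can be saved.

For $D=0.1$, $n=100$ and $\epsilon=10^{-5}$, the terms of Corollary~\ref{cor:eps} add up to about $0.45$ bits per symbol. This lies inside the interval quoted in the introduction. The figure omits the $o(1)$ term, so it is an approximation rather than a bound.

\section{Conclusion}\label{sec:concl}

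For independent standard Gaussian data and queries, we determined the optimal signature length to within $o(1)$ bits at fixed reliability. We also determined the exact prefactor of the probability of $\MAYBE$ at fixed rates above $R_\ID$. Random slanted caps attain both, and cells of other shapes cannot do better asymptotically.

Two questions remain. The converse is asymptotic, and we give no rate of convergence for its $o(1)$ term. The encoder searches an exponentially large codebook, and we do not know whether an efficient scheme can attain the same constants.

\appendices

\section{}\label{app:local}
\textit{Proof of Proposition~\ref{prop:local}:} On $(0,\pi/2-\theta]$,
\[
(\ln\Xi)'=\cot\tfrac\alpha2-\cot(\theta+\alpha)+\tfrac12\tan\tfrac\alpha2+\tfrac12\cot(\theta+\tfrac\alpha2)>0 .
\]
Also $\Xi(0+)=0$ and $\Xi(\pi/2-\theta)=(1-\sin\theta)/2\ge D/4$. Hence \eqref{eq:root} has a unique root, which equals $\pi/2-\theta$ exactly when $\theta=\theta_\ID$.

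We minimize $\cI$ over $\cF_0=\{\psi\le\theta+\alpha(r,r')\}$. Put $x=rr'$ and $d=r-r'$. Then $\sin^2(\alpha/2)=\min\{1,(D-d^2)/(4x)\}$, and the minimum over $\psi$ is
\[
x-1-\ln x+d^2/2-\ln\sin\min\{\theta+\alpha,\pi/2\}.
\]
For fixed $x$, this is uniquely minimized at $d=0$.

Let $d=0$ and $x_0=D/(2-2\sin\theta)\le1$. For $x\le x_0$ the expression equals $x-1-\ln x$ and is strictly decreasing. The range $x\ge x_0$ is parametrized by $\alpha\in(0,\pi/2-\theta]$, and there the derivative with respect to $\alpha$ is
\begin{equation}\label{eq:deriv}
(1-x)\cot\tfrac\alpha2-\cot(\theta+\alpha)=\frac{\cot(\alpha/2)}{\sin^2(\alpha/2)}\big(\Xi(\alpha)-D/4\big).
\end{equation}
Thus $(\rho,\rho,\psi_*)$ is the unique minimizer, and the minimum is $E$.

Consider the smooth function $I=\cI(r,r',\theta+\alpha(r,r'))$ near $(\rho,\rho)$, in the coordinates $\bar r=(r+r')/2$ and $d$. It is even in $d$, so its Hessian at $(\rho,\rho)$ is diagonal. On the line $d=0$ we have $\mathrm d\alpha/\mathrm d\bar r=-2\tan(\alpha/2)/\bar r$, which gives the stated value of $\partial_r\alpha$. Differentiating the left side of \eqref{eq:deriv} gives $I_{\bar r\bar r}=\lambda_1$, and the right side shows that $\lambda_1>0$. Since \eqref{eq:deriv} vanishes at $\alpha_*$,
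\[
I_{dd}=1+\frac{\cot\psi_*}{p\sin\alpha_*}=\lambda_2\ge1 .
\]
For small $\delta$, the function is therefore uniformly strongly convex on $J^2$, and remains so when $\theta$ is replaced by $\theta_n$. Symmetry and the implicit function theorem give part 1.

By Stirling's formula,
\begin{equation}\label{eq:density}
f(r)f(r')\omega(\psi)=(1+o(1))\,\frac n\pi\sqrt{\frac n{2\pi}}\;\frac{e^{-n\cI(r,r',\psi)}}{rr'\sin^2\psi},
\end{equation}
where the factor $1+o(1)$ depends only on $n$. A Taylor expansion gives the limit in part 2. The change of coordinates has unit Jacobian, and $r=\bar r+d/2$, so the marginal variance is $\sigma^2$. Strong convexity gives \eqref{eq:dom} at $v=0$. For other $v$, use
\[
\omega(\psi+v/N)\le\omega(\psi)\exp\big((n-2)v\cot\psi/N\big),\qquad \psi=\theta_n+\alpha(r,r'),
\]
which follows from log-concavity. The coefficient of $v$ is $s+O(\delta)+o(1)$ on $J^2$.

For part 3, note that $\cI$ has compact sublevel sets and that the closed sets $\cF_\xi$ decrease to $\cF_0$ as $\xi\downarrow0$. By uniqueness of the minimizer, there are $\xi,c>0$ such that $\cI\ge E+c$ on the part of $\cF_\xi$ where $(r,r')$ is outside the interior of $J^2$. The density \eqref{eq:density} is at most $n^{O(1)}rr'e^{-r^2-r'^2}e^{-(n-2)\cI}$, while $\kappa_n=e^{-nE+o(n)}$. The claim follows.\hfill$\blacksquare$

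\section{}\label{app:ach}
\textit{Proof of Theorem~\ref{thm:ach}:} Let $\mu(z)=\mu_*(z)+\eta/(1+z^2)$, with $\eta>0$ so small that $\int\mu<m$. Then $\cV(\mu)<\cV(\mu_*)=0$. Put $T=\ln^2n$.

\emph{Profiles on $J$.} Split $J$ into equal intervals $J_l$ of length between $n^{-3/4}$ and $2n^{-3/4}$. Let $r_l=\rho_n+z_l/\sqrt n$ be their left endpoints and let $\Delta$ be their length in the $z$ coordinate. On $J_l$ define
\[
\ell(r)=N\big[\alpha(r_l,\rho_n)-\alpha(r,\rho_n)\big].
\]
This function increases from $0$ to a value $\ell_l$ of order $n^{1/4}$. When $z_l$ stays bounded, $\ell_l=(\beta+o(1))\sqrt n\Delta$. On $J_l$ we use the profiles
\[
\theta_n+\frac{\ell(r)+t_{l,j}}N,\qquad t_{l,j}=-\ell_l-T+j\,\frac{\Omega(\theta_n)}{\mu(z_l)},
\]
for all $j\ge0$ with $t_{l,j}\le T$, in increasing order of $j$. By dominated convergence of Riemann sums, their total number is $(\int\mu+o(1))\,\beta\sqrt n/\Omega(\theta_n)$.

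\emph{Profiles outside $J$.} Choose a constant $r_{\max}$ with $\Prob{G_X>r_{\max}}=o(\kappa_n)$. Split $(0,r_{\max}]\setminus J$ into $O(n)$ intervals of length at most $1/n$. On each of them, use $\lceil n^2/\Omega(\theta_n+n^{-1/2})\rceil$ copies of the constant profile $\theta_n+n^{-1/2}$. By \eqref{eq:cap}, these number $o(1/\Omega(\theta_n))$ in total. A vector in one of these intervals misses all its caps with probability at most $e^{-n^2}$. After appending $\vartheta_M\equiv\pi$, the number of profiles is as required.

\emph{The selected cap.} Given $G_X=r\in J_l$, let $V=\ell(r)+t_{l,j}$ for the first cap that contains $\bX$, and let $V=\infty$ if there is none. The possible values of $V$ form an arithmetic progression with exponentially small step that spans $[-T,T]$. By \eqref{eq:cap}, $\Omega(\theta_n+v/N)=(1+o(1))e^v\Omega(\theta_n)$ uniformly for $|v|\le T$. Hence
\begin{equation}\label{eq:gumbel}
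\Prob{V>v\mid G_X=r}\le\exp\big(-(1+o(1))\mu(z_l)e^v\big),
\end{equation}
uniformly in $r\in J$ and $-T/2\le v\le T$. Since $\mu(z_l)\ge c/n$, the event $V>T$ has probability $o(\kappa_n)$. So does the event that the signature is $M$.

Every profile other than $\vartheta_M$ has angle $\theta+o(1)$ and is supported on an interval of length $o(1)$. The angle between $\bY$ and the selected axis has density $\omega$ and is independent of the gains. By Proposition~\ref{prop:local}(3), pairs with $(G_X,G_Y)\notin J^2$ therefore contribute $o(\kappa_n)$ to $\Prob{\MAYBE}$.

Now let $r,\tilde r\in J_l$ and $r'\in J$. The mixed derivative of $\alpha$ is bounded, so any profile $\vartheta$ on $J_l$ satisfies
\[
N\,\big|\vartheta(\tilde r)+\alpha(\tilde r,r')-\vartheta(r)-\alpha(r,r')\big|\le CN|\tilde r-r|\,|r'-\rho_n|\le e_n\triangleq C'n^{-1/4}|z'|.
\]
Given $r,r'$ and $V\le T$, the probability of $\MAYBE$ is thus at most $\Omega(\theta_n+(V+e_n)/N+\alpha(r,r'))$. Let $\bar P$ be the right side of \eqref{eq:finite}. Using \eqref{eq:P0loc},
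\[
\frac{\bar P-P_0(\theta_n)}{\kappa_n}\le\iiint K_n\Big[\Prob{v-e_n<V\le T\mid G_X=r}-\one{v<0}\Big]\id v\id z\id{z'}+o(1).
\]
For $v<0$ the bracket is nonpositive. For $v\ge0$, it is at most $C(1+z^2)^2e^{2|z'|-2v}$, by \eqref{eq:gumbel} and $e^{-x}\le2x^{-2}$. Since $s<1$, \eqref{eq:dom} gives an integrable upper bound. By the reverse Fatou lemma and \eqref{eq:gumbel}, the limit superior of the right side is at most $\cV(\mu)<0$.\hfill$\blacksquare$

\section{}\label{app:gauss}
\textit{Proof of Lemma~\ref{lem:half}:} We first prove a one-dimensional bound. Let $g$ be a probability density on $(-\infty,t]$ with mean zero, such that $g/\phi$ is log-concave. We claim that, uniformly over such $g$,
\begin{equation}\label{eq:endpoint}
g(t)\le(1+o(1))\phi(t)\qquad(t\to\infty).
\end{equation}
Assume $g(t)>0$. The function $\varrho=\phi/\Phi$ is a decreasing bijection from $\Reals$ onto $(0,\infty)$, so we can choose $y$ with $\varrho(t-y)=g(t)$. Let $g_y$ be the $N(y,1)$ density conditioned on $(-\infty,t]$. The ratio $g/g_y$ is log-concave and equals $1$ at $t$. Hence $\{g\ge g_y\}$ is an interval with right endpoint $t$, and the mean of $g_y$ is at most that of $g$. This says that $y-\varrho(t-y)\le0$.

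The mean of $g_y$ increases with $y$ and is positive at $y=1$ when $t\ge1$. Thus $y<1$, and so $y\le\varrho(t-1)$. Consequently $g(t)\le\varrho(t-\varrho(t-1))$, which proves \eqref{eq:endpoint}.

Write the closed complement of the union as $K=\bigcap_i\{\bx:\bu_i^T\bx\le a_i\}$. Discarding redundant half-spaces, we may assume that the unit vectors $\bu_i$ are distinct. All $a_i$ are large when $q_0$ is small.

Let $g_i=\partial\ln\gamma(K)/\partial a_i$, which is the Gaussian area of the $i$th facet divided by $\gamma(K)$. Let $\bb$ be the mean of $\gamma$ conditioned on $K$, and put $b_i=\bu_i^T\bb$. The divergence theorem gives $\bb=-\sum_ig_i\bu_i$, so
\begin{equation}\label{eq:bary}
\sum_ig_ib_i=-\norm\bb^2\le0 .
\end{equation}
By Pr\'ekopa's theorem, the conditional density of $\bu_i^T\bx-b_i$ is $\phi$ times a log-concave function. It has mean zero and takes the value $g_i$ at the endpoint $a_i-b_i$. If $a_ib_i<1$, this endpoint is large, and \eqref{eq:endpoint} gives
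\[
g_i\le(1+\eta)\phi(a_i-b_i)\le(1+\eta)\phi(a_i)e^{a_ib_i}.
\]
Since $(1-x)e^x\le1$, it follows that $g_i(1-a_ib_i)\le(1+\eta)\phi(a_i)$. The same inequality is trivial if $a_ib_i\ge1$. Dividing by $a_i$, summing and using \eqref{eq:bary}, we obtain
\[
\sum_i\frac{g_i}{a_i}\le(1+\eta)\sum_i\frac{\phi(a_i)}{a_i}.
\]
Apply this with the thresholds $\sqrt{a_i^2+2t}$, which define a set $K_t$. It reads
\[
\frac{\mathrm d}{\mathrm dt}\ln\gamma(K_t)\le-(1+\eta)\frac{\mathrm d}{\mathrm dt}\sum_i\tail\Big(\sqrt{a_i^2+2t}\Big).
\]
Integration over $t\in[0,\infty)$ gives $-\ln\gamma(K)\le(1+\eta)\sum_i\tail(a_i)$.\hfill$\blacksquare$

\medskip
\textit{Proof of Lemma~\ref{lem:lip}:} We use the bound $\phi(x)/\tail(x)\le x+1$ for $x\ge0$. Let $Z$ be standard normal.

For part 1, we may write $\gamma\{F=0\}=\tail(x)$ with $x$ finite, the other cases being trivial. By isoperimetry, $F$ is stochastically at most $(Z+x)_+$. If $x<1$, then $a<2$ and the claim is immediate. If $x\ge1$, then $a\le x+\phi(x)$, so $\tail(a)\ge e^{-(x+2)\phi(x)}\tail(x)\ge\tail(x)/e$.

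For part 2, take $a_0\ge2$ and $\xi$ small. Put $\be=-\bh/\norm\bh$, and write a point as $(t,\by)$, where $t$ is its coordinate along $\be$. The function $\tilde F=F+t$ is nondecreasing in $t$ and has mean $a$. By the Poincar\'e inequality,
\[
\mathrm{Var}_\gamma\tilde F\le2-2\norm\bh\le2\xi/a^2 .
\]
Let $b=a-\xi^{1/4}/a$. Chebyshev's inequality gives $\gamma\{\tilde F<b\}\le2\sqrt\xi$.

Consider the closed set $S=\{\by:\tilde F(-1,\by)\ge b\}$. If $\by\notin S$, then $\tilde F(t,\by)<b$ for all $t\le-1$. Hence
\[
\gamma(S^c)\le2\sqrt\xi/\tail(1)\triangleq\tail(L),
\]
where $L\to\infty$ as $\xi\to0$. For $\by\in S$ we have $F(-1,\by)\ge b+1$ and $F(0,\by)\ge b$.

Now let $F(t,\by)=0$. The Lipschitz property leaves two possibilities.
\begin{itemize}
\item If $\by\in S$, then $t\ge b$ or $t\le-b-2$.
\item If $\by\notin S$, then $t^2+\mathrm{dist}(\by,S)^2\ge b^2$.
\end{itemize}
By isoperimetry, $\mathrm{dist}(\by,S)$ is stochastically at most $(Z-L)_+$, and it is independent of $t$. In polar coordinates, the second possibility therefore has measure at most
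\[
\iint_{x>0,\ t^2+x^2\ge b^2}\phi(t)\phi(x)e^{-Lx}\id t\id x
\le\frac1{2\pi}\int_b^\infty re^{-r^2/2}\,\frac{\pi}{Lr}\id r\le\frac2L\tail(b).
\]
Take $H=\{t\ge b\}$. Then $\gamma(H)=\tail(b)\le e^{2\xi^{1/4}}\tail(a)$, and
\[
\gamma(\{F=0\}\setminus H)\le\big(e^{-2b}+2/L\big)\tail(b).
\]
Choosing $a_0$ large and $\xi$ small completes the proof.\hfill$\blacksquare$

\section{}\label{app:overlap}
\textit{Proof of Theorem~\ref{thm:overlap}:} By passing to subsequences, we may assume that $\sum_i\Omega(t_i)\to\Lambda\in[0,\infty]$. The case $\Lambda=\infty$ is trivial, so let $\Lambda<\infty$. Shrink $\alpha_0$ so that $\theta+2\alpha_0<\pi/2$. In this appendix $N=n\cot\theta$, and $\tau>1$ is fixed as $n\to\infty$.

Let $\bW_t=\bW_0+\bB_t$, where $\bW_0$ is uniform on the sphere of radius $N$ and $\bB$ is an independent standard Brownian motion. Define
\[
F_i(\bx)=\norm\bx\sin\min\{\angle(\bx,A_i),\alpha_0\},\qquad F_i^u(\bx)=\E F_i(\bx+\bB_u).
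\]
The function $F_i$ is the minimum of $\norm\bx\sin\alpha_0$ and the distance to the cone over $A_i$, so it is $1$-Lipschitz. Since $\bW_\tau$ is isotropic,
\begin{equation}\label{eq:union}
\nu\Big(\bigcup_iA_i\Big)=\Prob{F_i(\bW_\tau)=0\text{ for some }i}.
\end{equation}

\emph{Step 1: Comparison with a cap.} We show that for fixed $\tau'\in(0,\tau]$, uniformly in $i$,
\begin{equation}\label{eq:top}
\E\,\tail\big(F_i^\tau(\bW_0)/\sqrt{\tau'}\big)\le\big(e^{-(\tau-\tau')/2}+o(1)\big)\Omega(t_i).
\end{equation}
On $\cS^n$, put $G_i=\sin\alpha_0-\sin\min\{\angle(\cdot,A_i),\alpha_0\}\ge0$. Integrating the Gaussian density over the radius gives
\[
F_i^\tau(N\bs)=C_n-\int k(\bs^T\bs')G_i(\bs')\id\nu(\bs'),
\]
where $k\ge0$ is bounded and increasing, and neither $k$ nor $C_n$ depends on $A_i$.

Let $F_\circ$ and $G_\circ$ be the corresponding functions for a cap of angle $t_i$. By \eqref{eq:nbhd}, the symmetric decreasing rearrangement of $G_i$ is at most $G_\circ$. Apply the rearrangement inequality to $G_i$ and the indicator of $\{\bs:F_i^\tau(N\bs)<y\}$. This gives
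\[
\E\big(y-F_i^\tau(\bW_0)\big)_+\le\E\big(y-F_\circ^\tau(\bW_0)\big)_+\qquad\text{for every }y.
\]
On $[0,\infty)$, the function $x\mapsto\tail(x/\sqrt{\tau'})$ is convex and decreases to zero. It is therefore a nonnegative mixture of the functions $(y-x)_+$, and it suffices to prove \eqref{eq:top} for the cap.

Let $\bx$ have norm $N$ and angle $t_i+v/N$ to the axis of the cap. Write $x_1$ for its axial coordinate and $\bx_\perp$ for the rest. At angles below $t_i+\alpha_0$,
\[
F_\circ(\bx)=\big(\norm{\bx_\perp}\cos t_i-x_1\sin t_i\big)_+ .
\]
Fix $v$. Adding $\bB_\tau$ changes $x_1$ by an $N(0,\tau)$ variable. It changes $\norm{\bx_\perp}$ by an independent $N(0,\tau)$ variable, plus $n\tau/(2N\sin\theta)$, plus a term that tends to zero in probability. Since $n\cos\theta/(N\sin\theta)=1$, the variable $F_\circ(\bx+\bB_\tau)$ converges in law to $(v+\tau/2+\sqrt\tau Z)_+$, with $Z$ standard normal. Fatou's lemma gives $\liminf F_\circ^\tau(\bx)\ge v+\tau/2$.

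We also need uniform bounds. The function $F_\circ$ is $1$-Lipschitz in $(x_1,\norm{\bx_\perp})$. For $0\le v\le\alpha_0N$, the expected displacement of this pair is bounded, so $F_\circ^\tau(\bx)\ge2v/\pi-C$. For $v>\alpha_0N$ we have $F_\circ^\tau(\bx)\ge N\sin\alpha_0-\sqrt{n\tau}$, so this range contributes at most $e^{-cn^2}=o(\Omega(t_i))$.

Under $\bW_0$, the density of $v$ divided by $\Omega(t_i)$ tends to $e^v$. By log-concavity it is at most $2e^{v+|v|/2}$. The reverse Fatou lemma now bounds the limit superior of the left side of \eqref{eq:top}, divided by $\Omega(t_i)$, by
\[
\int e^v\,\tail\Big(\frac{v+\tau/2}{\sqrt{\tau'}}\Big)\id v=\E e^{-\tau/2+\sqrt{\tau'}Z}=e^{-(\tau-\tau')/2}.
\]
This holds along every sequence of indices $i$, which proves \eqref{eq:top}.

\emph{Step 2: Choice of a scale.} The process $Y_t=F_i^{\tau-t}(\bW_t)$ is a nonnegative martingale. It satisfies $\mathrm dY_t=\bh_i^T\mathrm d\bB_t$, where $\bh_i=\nabla F_i^{\tau-t}(\bW_t)$ and $\norm{\bh_i}\le1$. For $t<\tau'$, put $y=Y_t/\sqrt{\tau'-t}$. By It\^o's formula, the bounded process $\tail(y)$ has drift
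\begin{equation}\label{eq:drift}
-\frac{(1-\norm{\bh_i}^2)\,y\phi(y)}{2(\tau'-t)}\le0 .
\end{equation}
Write $u=\tau-t$ and $a_i=F_i^u(\bW_{\tau-u})/\sqrt u$. Take $\tau'=\tau$, sum over $i$ and use \eqref{eq:top}. For all $u\in(0,\tau]$ we get
\begin{equation}\label{eq:s1}
\E\sum_i\tail(a_i)\le\Lambda+o(1).
\end{equation}
The total expected decrease of this sum is also at most $\Lambda+o(1)$. Since $\int_{\sqrt\tau}^\tau\mathrm du/u=\frac12\ln\tau$, there is a deterministic $u=u_n\in[\sqrt\tau,\tau]$ with
\begin{equation}\label{eq:s2}
\E\sum_i(1-\norm{\bh_i}^2)\,a_i\phi(a_i)\le\frac{4\Lambda}{\ln\tau}+o(1).
\end{equation}
Next take $\tau'=\tau-\sqrt\tau/2$. At the chosen time, $\tau'-t\ge u/2$. Thus \eqref{eq:top} and \eqref{eq:drift} give
\begin{equation}\label{eq:s3}
\E\sum_i\tail(\sqrt2a_i)\le\Lambda e^{-\sqrt\tau/4}+o(1).
\end{equation}

\emph{Step 3: Reduction to half-spaces.} Fix $\eta>0$ and take $a_0,\xi$ from Lemma~\ref{lem:lip}. Enlarge $a_0$ so that $(1+\eta)\tail(a_0)\le q_0$, with $q_0$ from Lemma~\ref{lem:half}. Condition on $\bW_{\tau-u}$. The function
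\[
\bx\mapsto F_i(\bW_{\tau-u}+\sqrt u\,\bx)/\sqrt u
\]
is $1$-Lipschitz, and under $\gamma$ it has mean $a_i$ and mean gradient $\bh_i$.

Call $i$ \emph{good} if $a_i\ge a_0$ and $(1-\norm{\bh_i}^2)a_i^2\le\xi$. Apply Lemma~\ref{lem:lip}(2) and Lemma~\ref{lem:half} to the good indices, and Lemma~\ref{lem:lip}(1) to the others. With $S=\sum_i\tail(a_i)$, the conditional probability of the event in \eqref{eq:union} is at most
\[
1-e^{-(1+\eta)^2S}+\eta S+C_0\sum_{i\text{ not good}}\tail(a_i).
\]
An index that is not good satisfies
\[
\tail(a_i)\le\frac{(1-\norm{\bh_i}^2)\,a_i\phi(a_i)}{\xi}+\frac{\tail(\sqrt2a_i)}{\tail(\sqrt2a_0)} .
\]
Indeed, the second term is at least $1$ if $a_i<a_0$, and otherwise we use $\tail(a_i)\le\phi(a_i)/a_i$. Take expectations and apply Jensen's inequality with \eqref{eq:s1}--\eqref{eq:s3}:
\[
\limsup_n\nu\Big(\bigcup_iA_i\Big)\le1-e^{-(1+\eta)^2\Lambda}+\eta\Lambda+C_0\Lambda\Big(\frac4{\xi\ln\tau}+\frac{e^{-\sqrt\tau/4}}{\tail(\sqrt2a_0)}\Big).
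\]
Let $\tau\to\infty$ and then $\eta\to0$.\hfill$\blacksquare$

\section{}\label{app:conv}
\textit{Proof of Theorem~\ref{thm:conv}:} Consider any sequence of admissible schemes with $M\le m\beta\sqrt n/\Omega(\theta_n)$. Let $w_i=\Prob{g(i,\bY)=\MAYBE}$, so that $\Prob{\MAYBE}=\E\,w_{Q(\bX)}$. For $r\in J$ and $t\in\Reals$, define
\[
\Pi(r,t)=\int_Jf(r')\,\Omega(t+\alpha(r,r'))\id{r'} .
\]
Its derivative in $t$ is positive whenever $0<\Pi<\Prob{G_Y\in J}$. Throughout, $r=\rho_n+z/\sqrt n$. Put
\[
U_n(z,v)=\Prob{w_{Q(\bX)}<\Pi(r,\theta_n+v/N)\mid G_X=r}.
\]
Every $w\ge0$ satisfies $w\ge\int\partial_t\Pi(r,t)\one{\Pi(r,t)\le w}\id t$. Take $w=w_{Q(\bX)}$, average over the event $G_X\in J$, and subtract \eqref{eq:P0loc}. This gives
\begin{equation}\label{eq:layer}
\frac{\Prob{\MAYBE}-P_0(\theta_n)}{\kappa_n}\ge\iint k_n\,\big[1-U_n-\one{v<0}\big]\id v\id z-o(1).
\end{equation}

\emph{Step 1: Sections of the cells.} Signatures with $w_i\ge\Prob{G_Y\in J}$ do not contribute to $U_n$. By admissibility, those with $w_i=0$ contain no point with gain in $J$. For every other signature, define $v_i(z)$ by
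\[
\Pi(r,t_i)=w_i,\qquad t_i=\theta_n+v_i(z)/N .
\]
Then $i$ contributes to $U_n(z,v)$ only if $v_i(z)<v$.

By implicit differentiation, $v_i'(z)$ is $N/\sqrt n$ times the average of $-\partial_r\alpha(r,r')$ under the weight $K_n(z,\cdot,v_i(z))$. Proposition~\ref{prop:local} therefore gives
\begin{equation}\label{eq:slope}
v_i'(z)\ge c\sqrt n,\qquad\text{and}\qquad v_i'(z)=(\beta+o(1))\sqrt n\ \text{ when $z$ and $v_i(z)$ stay bounded}.
\end{equation}

Let $A_i$ be the closure of $\{\bs\in\cS^n:Q(r\sqrt n\,\bs)=i\}$, and suppose that it is nonempty. Then $w_i\ge\Pi(r,0)$, so $t_i\ge0$. Fix $0<\alpha_0<\min_{J^2}\alpha$. We claim that \eqref{eq:nbhd} holds. Otherwise $\nu(A_i^a)=\Omega(t+a)$ for some $a\le\alpha_0$ and some $t$ with $t_i<t\le\pi-a$. By isoperimetry, for each $r'\in J$ the open $\alpha(r,r')$-neighborhood of $A_i$ has measure at least $\Omega(t+\alpha(r,r'))$. Every query with gain $r'$ and direction in this neighborhood must receive $\MAYBE$. Hence $w_i\ge\Pi(r,t)>w_i$, a contradiction.

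Put
\[
\Lambda_n(z,v)=\sum_{i:\,v_i(z)<v}\Omega\big(\theta_n+v_i(z)/N\big).
\]
The case $a=0$ of \eqref{eq:nbhd} gives $U_n\le\Lambda_n$ everywhere. For fixed $(z,v)$, we also have
\begin{equation}\label{eq:poisson}
1-U_n(z,v)\ge e^{-\Lambda_n(z,v)}-o(1).
\end{equation}
To see this, note that the sections with $v_i(z)<-\sqrt n$ have total measure at most $M\Omega(\theta_n)e^{-\sqrt n/2}=o(1)$. For the other contributing sections, $t_i\to\theta$ uniformly, and Theorem~\ref{thm:overlap} applies.

\emph{Step 2: Linearization.} Let $\Lambda_*(z,v)=\mu_*(z)e^v$ and $\cR_L=[-L,L]^2$, with $L$ fixed. On $\cR_L$, use \eqref{eq:poisson}, bounded convergence and the tangent inequality
\[
e^{-\Lambda_n}\ge e^{-\Lambda_*}(1+\Lambda_*-\Lambda_n).
\]
Outside $\cR_L$, use $U_n\le\Lambda_n$ for $v<0$ and $U_n\le1$ for $v\ge0$. Define $\chi=e^{-\Lambda_*}$ on $\cR_L$ and $\chi=\one{v<0}$ elsewhere. The right side of \eqref{eq:layer} is then at least
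\begin{equation}\label{eq:lin}
\iint_{\cR_L}q(z)e^{sv}\big[e^{-\Lambda_*}(1+\Lambda_*)-\one{v<0}\big]\id v\id z-\sum_iW_i-o(1),
\end{equation}
where
\[
W_i=\int\Omega\big(\theta_n+v_i(z)/N\big)\int_{v_i(z)}^\infty k_n(z,v)\chi(z,v)\id v\id z .
\]

\emph{Step 3: The contribution of one signature.} We claim that
\begin{equation}\label{eq:one}
\limsup_n\ \max_i\frac{\beta\sqrt n\,W_i}{\Omega(\theta_n)}\le\lambda_0+q(L)+q(0)e^{-L}.
\end{equation}
Choose a maximizing $i$ for each $n$, and substitute $y=v_i(z)$. Let $z_n(y)$ be the inverse function, extended by constants outside its domain. By \eqref{eq:slope}, $z_n$ has Lipschitz constant $O(n^{-1/2})$. Every subsequence thus has a further subsequence along which $z_n(y)$ converges, for all $y$, to a single value $z_\infty\in[-\infty,\infty]$. The quantity in \eqref{eq:one} equals
\[
\int\frac{\beta\sqrt n}{v_i'(z_n(y))}\cdot\frac{\Omega(\theta_n+y/N)}{\Omega(\theta_n)}\int_y^\infty k_n(z_n(y),v)\,\chi(z_n(y),v)\id v\id y,
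\]
where $y$ runs over the range of $v_i$. Only $y\le L$ contributes.

The first factor is bounded, by \eqref{eq:slope}. The second is at most $Ce^{y/2}$, by log-concavity of $\Omega$. The inner integral is at most $Ce^{-cz_n(y)^2+|y|/4}$, by \eqref{eq:dom}. Here $C$ may depend on $L$. The product has an integrable upper bound, so the reverse Fatou lemma applies. If $z_\infty$ is infinite, the limit is zero.

If $z_\infty$ is finite, use
\[
\chi\le e^{-\Lambda_*}+\one{|z|\ge L,\ v<0}+\one{v<-L},
\]
and integrate over $y$ first. The limit superior is at most
\[
q(z_\infty)\int e^{(1+s)v}\Big[e^{-\mu_*(z_\infty)e^v}+\one{|z_\infty|\ge L,\ v<0}+\one{v<-L}\Big]\id v .
\]
By \eqref{eq:opt}, the first term contributes exactly $\lambda_0$. The other two contribute at most $q(L)$ and $q(0)e^{-L}$. This proves \eqref{eq:one}.

It follows that $\limsup_n\sum_iW_i\le m\big(\lambda_0+q(L)+q(0)e^{-L}\big)$. As $L\to\infty$, the integral in \eqref{eq:lin} tends to $\cV(\mu_*)+\lambda_0\int\mu_*=\lambda_0m_*$. We conclude that
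\[
\liminf_n\frac{\Prob{\MAYBE}-P_0(\theta_n)}{\kappa_n}\ge\lambda_0(m_*-m)>0 .
\]
The sequence of schemes was arbitrary, so the theorem follows.\hfill$\blacksquare$

\section{}\label{app:cor}
\textit{Proof of Corollary~\ref{cor:rate}:} Here $\theta<\theta_\ID$, so $s>0$. For $\eta>0$, define $\theta_n^\pm$ by
\[
\Omega(\theta_n^\pm)=e^{\pm\eta}m_*\beta\sqrt n\,e^{-nR}.
\]
By \eqref{eq:cap}, $\theta_n^\pm=\theta+O(n^{-1}\ln n)$. Theorem~\ref{thm:main} gives, for large $n$,
\[
P_0(\theta_n^-)\le P^*(n,\lceil e^{nR}\rceil)\le P_0(\theta_n^+).
\]
Use \eqref{eq:dom} with the coefficient $s/2$ in place of $1/4$. Then \eqref{eq:P0loc} and dominated convergence give $P_0(\theta_n^\pm)=(1+o(1))\kappa_n/s$, where $\kappa_n$ is evaluated at $\theta_n^\pm$.

The minimum $E$ is a smooth function of $\theta$, with derivative $-\cot\psi_*$ by the envelope theorem. Together with \eqref{eq:cap}, this yields
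\[
e^{-n(E_n-E)}=(1+o(1))\Big(\frac{\Omega(\theta_n^\pm)}{\Omega(\theta)}\Big)^s=(1+o(1))\big(e^{\pm\eta}\sqrt{2\pi}\,m_*\beta\,n\sin\theta\cos\theta\big)^s .
\]
Insert \eqref{eq:mstar}, use $\tan\theta/s=\tan\psi_*$, and let $\eta\to0$.\hfill$\blacksquare$

\medskip
\textit{Proof of Corollary~\ref{cor:eps}:} By \eqref{eq:P0}, $P_0$ is the distribution function of $\Theta=\Psi-\alpha(G_X,G_Y)$. Take the reference direction to be $(1,\dots,1)/\sqrt n$. Outside an event of exponentially small probability, $\Theta$ is then a smooth function of the sample mean of the vectors $(X_j^2,Y_j^2,Y_j)$. These vectors have all moments and satisfy Cram\'er's condition.

For such a statistic, the Edgeworth expansion is valid \cite{BG} and may be inverted \cite{Hall}. Precisely, suppose that the first three cumulants of its quadratic Taylor polynomial are, to leading order, $\theta_\ID+k_1/n$, $k_2/n$ and $k_3/n^2$, with $k_2>0$. Then its $\epsilon$-quantile is
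\begin{equation}\label{eq:CF}
\theta_n=\theta_\ID+z_\epsilon\sqrt{\frac{k_2}n}+\frac1n\Big(k_1+\frac{k_3(z_\epsilon^2-1)}{6k_2}\Big)+o(1/n).
\end{equation}

Put $x=(G_X^2+G_Y^2)/2-1$, $y=(G_X^2-G_Y^2)/2$ and $t=\sqrt{(1-\zeta)/(1+\zeta)}$. Expanding $\cos\alpha=(\zeta+x)/\sqrt{(1+x)^2-y^2}$ gives
\[
\Theta=\theta_\ID+\Big(\Psi-\frac\pi2\Big)+tx-\frac{t(3+t^2)}4x^2+\frac{1-t^2}{4t}y^2+O(|x|^3+|y|^3).
\]
The variables $x$ and $y$ are centered with variance $1/n$, and $x$ has third cumulant $2/n^2$. The variable $\Psi-\pi/2$ is symmetric and independent of them, with variance $(1+o(1))/n$. Therefore
\[
k_1=\frac{1-4t^2-t^4}{4t},\qquad k_2=1+t^2,\qquad k_3=-\frac{t^3(5+3t^2)}2 .
\]
Substituting \eqref{eq:CF} into \eqref{eq:cap} gives
\begin{align*}
-\ln\Omega(\theta_n)={}&nR_\ID-\frac{\sqrt{nD}}\zeta z_\epsilon+\ln\big(\zeta\sqrt{2\pi n(1-\zeta^2)}\big)+\frac{1-\zeta}\zeta-\frac1{1+\zeta}\\
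&+\frac{z_\epsilon^2}{\zeta^2(1+\zeta)}+\frac{(1-\zeta)^2(4+\zeta)}{12\,\zeta(1+\zeta)}(z_\epsilon^2-1)+o(1).
\end{align*}
At $\theta=\theta_\ID$ we have $p=1$, $s=0$, $\beta=(1-\zeta)/\zeta$ and $\sigma^2=(3+\zeta)/8$. Since $P_0(\theta_n)=\epsilon$, Theorem~\ref{thm:main} adds the term
\[
\ln(m_*\beta\sqrt n)=\tfrac12\ln(2\pi en\sigma^2)+\ln\beta-\gamma_{\mathrm E},
\]
and the stated formula follows.\hfill$\blacksquare$

\end{document}
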